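\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,float,cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\D}{\bm D}\newcommand{\X}{\bm X}\newcommand{\Y}{\bm Y}
\newcommand{\A}{\bm A}\newcommand{\x}{\bm x}\newcommand{\y}{\bm y}
\newcommand{\Om}{\bm\Omega}\newcommand{\kk}{\bm k}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}\newcommand{\NN}{\mathcal N}
\newcommand{\TV}{\mathrm{TV}}\newcommand{\T}{\mathsf T}

\begin{document}
\title{The Privacy Threshold of Decentralized Complete Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized dictionary learning is meant to find a common dictionary while the data stay private. We determine when this is possible, over all protocols, against an observer who hears the messages and learns the dictionary. Consider a complete $n\times n$ dictionary and Bernoulli-Gaussian codes of sparsity $\theta$. There is a sharp threshold at $n/(1-\theta)$ samples per node. Above it, one node can learn the dictionary alone. Below it, every protocol that recovers the dictionary perfectly exposes $\Omega(n)$ samples to a membership test that has no false positives. This holds for arbitrary randomization, real-valued messages and infinitely many rounds. Up to a constant factor, no protocol exposes fewer samples than publishing raw data does. For orthogonal dictionaries the same impossibility holds below $n$ samples per node. We also show that, with one sample per node, the least Fisher information that must leak in order to refine an orthogonal dictionary to accuracy $\epsilon$ is $\Theta(\log(1/\epsilon))$. The main tool is a general inequality which bounds what a network learns about a parameter, at any scale, by what it leaks about its data.
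\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ensors} and personal devices hold data that their owners do not want to give away. A decentralized algorithm lets such devices fit a common model by passing summaries to their neighbors. Privacy is one of the main reasons offered for working in this way.

In dictionary learning (DL), the model is a matrix $\D$ such that the observations factor as $\Y=\D\X$ with $\X$ sparse. Lu and Lian \cite{lu} take perfect recovery of $\D$ as the goal, and argue that their algorithm DMSP protects privacy because the nodes exchange gradients in place of samples. DL looks like the best possible case for such a hope. The dictionary is independent of the codes $\X$, and it is determined exactly by a small part of the data. A trusted center could announce it and disclose nothing about any code.

In this paper we ask whether a network without a trusted center can do the same, with any algorithm. For complete dictionaries the answer is that it can do so essentially only when some node needs no help.

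\subsection{Previous Work}

The relevant literature falls into two categories. The first designs algorithms. Exact centralized recovery was established in \cite{sww,sun}. The MSP algorithm \cite{zhai} maximizes an $\ell^4$-norm over the orthogonal group, and its population objective is now known to have no spurious local maxima \cite{boumal,jin}. Decentralized and federated methods include Cloud K-SVD \cite{raja}, D$^4$L \cite{d4l}, DESTINY \cite{destiny}, DMSP \cite{lu}, and the aggregation method of \cite{bing}. Their guarantees concern convergence and accuracy.

The second category studies privacy. Attacks and leakage bounds are known for particular gradient methods \cite{zhu,mrini,spatio}. Exact average consensus is incompatible with differential privacy \cite{nozari}. In some noisy problems every accurate learner memorizes part of its data \cite{brown,sdpi}. When all samples share a minimizer, private optimization can be much faster than usual \cite{asi}. The finite functions that two parties can compute with no leakage at all were characterized in \cite{kush}. These results leave our question open for two reasons:
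\begin{itemize}
\item An attack on one algorithm says nothing about the next. The lower bounds for averaging and memorization rest on the fact that the output itself depends on individual samples, and here it does not.
\item Showing that some leakage is necessary does not exclude a bounded amount, perhaps spread thinly over very many nodes. The nodes could hope to pay once for a rough dictionary and then use it to mask all later messages.
\end{itemize}

Our proofs use the rectangle property of protocols from communication complexity \cite{bjks}, and a weak nonlinear Loomis-Whitney inequality (compare \cite{bcw}), which we prove by Christ's method of refinements \cite{christ}. The positive side of the threshold is the sparsest-vector principle of \cite{sww}. Geometrically decaying noise is standard in private consensus \cite{nozari}, and Fisher information as a measure of leakage is taken from \cite{hannun}.

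\subsection{Our Contributions}

\begin{itemize}
\item We prove that exact decentralized recovery of a smooth parameter is impossible while every node keeps open a sufficiently varied list of alternatives for its data. To our knowledge no result of this kind was known, even for systems of linear equations. For those we find the exact number of equations that must be exposed.
\item We locate the local sample size at which private perfect recovery of a complete dictionary becomes possible. Below it, the least number of exposed samples is $\Theta(n)$. For orthogonal dictionaries we locate the threshold within a factor $1/(1-\theta)$.
\item We show that the optimal leakage at finite accuracy $\epsilon$ is $\Theta(\log(1/\epsilon))$ in the local problem with one sample per node. A noisy gradient exchange followed by an orthogonal projection attains it.
\end{itemize}

\subsection*{Notations}

$[N]=\{1,\dots,N\}$, and $\mathcal P_{\mathrm O(n)}$ is the projection onto the orthogonal group. The $j$th column of $\X$ is $\x_j$. Its support is $S_j$, and $Z_j=[n]\setminus S_j$. The vector $\bm v_S$ keeps the entries of $\bm v$ in $S$ and sets the others to zero, and $\mathrm{skew}(\bm M)=(\bm M-\bm M^\T)/2$. We write $[\D]$ for the set of lines spanned by the columns of $\D$. $\TV$ is total variation distance, and $\min_kP_k$ is the largest measure below all the measures $P_k$. Positive constants $c,C$ may change from line to line and never depend on the protocol.

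\section{Problem Formulation}

Node $i\in[N]$ holds $\Y_i=\D\X_i\in\R^{n\times p_i}$. Put $p=\sum_ip_i$ and $m=\max_ip_i$. The entries of $\X=[\X_1,\dots,\X_N]$ are independent of each other and of $\D$. Each is standard Gaussian with probability $\theta\in(0,1)$ and zero otherwise. In the \emph{orthogonal model}, $\D$ is uniform on $\mathrm O(n)$. In the \emph{complete model}, $\D$ has independent standard Gaussian entries. Lower bounds for these models apply in particular to algorithms that work for every dictionary.

In a \emph{protocol}, each node has an independent private random seed, and the nodes speak in turn, possibly forever. A message is an infinite binary string, so it can encode real matrices. It is a Borel function of the speaker's input, its seed, and the earlier messages. We allow one closing message after all the others. The \emph{transcript} $\Pi$ is the list of all messages. A protocol is \emph{finite} if it has finitely many messages, each of finite length.

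This covers every algorithm on every time-varying directed network, since a network only restricts who reads which message. A common initial point or a random graph sequence can be announced in the first message.

A protocol comes with an output that is a Borel function of $\Pi$, and \emph{recovery is perfect} when the output equals $[\D]$. If a node finishes the computation privately, let it announce the result in the closing message. When the result is correct, this adds only a function of $\D$ to the transcript.

We measure privacy against an informed observer, as in differential privacy \cite{dwork,balle}. The observer knows $\Pi$, $\D$ and all samples except the $j$th, and is shown a candidate for that sample. Let $\mu$ be the law of $(\Pi,\D,\X)$. Let $\mu_j$ be the law of this triple after $\x_j$ is replaced by an independent copy, with $\Pi$ unchanged. By the Lebesgue decomposition there is a set $\mathcal E_j$, unique up to $\mu$-null sets, with
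\begin{equation}
\mu_j(\mathcal E_j)=0,\qquad \mu(\,\cdot\setminus\mathcal E_j)\ll\mu_j .
\end{equation}
Sample $j$ is \emph{exposed} if $(\Pi,\D,\X)\in\mathcal E_j$.

Thus an exposed sample passes a membership test that an impostor passes with probability zero. The observer can pick it out of any countable population of independent records. If exposure has positive probability, the mutual information between $\x_j$ and $\Pi$, given $\D$ and the other codes, is infinite. If a protocol is $(\varepsilon,\delta)$-differentially private for any finite $\varepsilon$, each sample is exposed with probability at most $\delta$.

The observer hears every link and has unlimited computing power. Secure computation over secret channels \cite{bgw} and cryptographic assumptions are outside this model.

\section{Dictionary Learning Algorithms with Limited Leakage}

\subsection{Recovery at a Single Node}

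A node with enough samples can look for the sparsest vectors in the row space of its data \cite{sww}; see Algorithm \ref{a1}. The search is exhaustive. Its purpose is only to show that our threshold is sharp.

\begin{algorithm}[H]
\caption{Recovery at a Single Node}\label{a1}
1: Find the $n$ lines $\R\bm a$ for which $\bm a^\T\Y$ has the most zeros

2: Let $\A$ have one nonzero row from each line

3: \textbf{Announce} $[\A^{-1}]$
\end{algorithm}

\subsection{Decentralized Recovery with Noisy Gradients}

Now let each node hold one sample $\y_i$, and let $\D$ be orthogonal. As in the analysis of \cite{lu}, suppose that a rough dictionary is available. After a change of coordinates it is the identity. If it is accurate enough, each node finds its support by thresholding.

Algorithm \ref{a2} exchanges $n\times n$ gradients and projects, as DMSP does. Its local loss is the energy of $\A\y_i$ outside the support. At the true dictionary the gradient of this loss vanishes for every code with that support. Hence the noise can shrink as fast as the error while each round leaks a bounded amount. The matrices $\bm N_i^{(t)}$ are skew-symmetric, with independent entries above the diagonal of density proportional to $\cos^4(\pi s/2)$ on $[-1,1]$. In a network, each message is relayed to all nodes before the next iteration.

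\begin{algorithm}[H]
\caption{Noisy Gradient Exchange and Projection}\label{a2}
1: \textbf{Initialize} $\A^{(0)}=\bm I$

2: \textbf{for} $t=0,1,\dots,T-1$ \textbf{do}

3: $\quad$ Node $i$ sends $\bm G_i\gets\mathrm{skew}\big((\A^{(t)}\y_i)_{Z_i}(\A^{(t)}\y_i)^\T\big)+\sigma_0(1-\gamma)^t\bm N_i^{(t)},\ \forall i\in[N]$

4: $\quad\A^{(t+1)}\gets\mathcal P_{\mathrm O(n)}\big((\bm I-\alpha\sum_i\bm G_i)\A^{(t)}\big)$

5: \textbf{end for}

6: \textbf{Output} $(\A^{(T)})^\T$
\end{algorithm}

\section{Privacy Analysis}

\begin{thm}[Privacy Threshold, Informal Version of Theorem \ref{t6}]\label{t1}
In the complete model, if every node holds fewer than about $n/(1-\theta)$ samples, then every protocol that recovers the dictionary perfectly exposes $\Omega(n)$ samples. If some node holds more, no sample needs to be exposed. In the orthogonal model the first statement holds below about $n$ samples per node, and the second is unchanged.
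\end{thm}

We start with an abstract problem. A parameter $u$ lies in a smooth manifold $\M$ of dimension $d\ge1$. Node $i$ has a public list of smooth vector-valued maps $F_{i,1},\dots,F_{i,K}$ on $\M$, and a secret index $k_i$. Its input is $(k_i,F_{i,k_i}(u))$. In DL, the list consists of $K$ possible code matrices.

Call the lists \emph{spanning} if, for each node $i$ and near each point, there are $d$ linearly independent smooth vector fields, each of whose flows preserves one of the maps $F_{i,k}$. Informally, there is no direction in which the node measures $u$ under all of its alternatives. Let $P_{u,\kk}$ be the law of $\Pi$ given $u$ and $\kk=(k_1,\dots,k_N)$. Put
\[
P_u=K^{-N}\sum_{\kk}P_{u,\kk},\qquad \Delta(u)=\max_{\kk,\kk'}\TV(P_{u,\kk},P_{u,\kk'}).
\]
The quantity $\Delta(u)$ is the leakage about the secrets to an observer who knows $u$.

\begin{thm}\label{t2}
Suppose that the lists are spanning. Every point of $\M$ has a coordinate neighborhood $U$ and a constant $C$ with the following property. For every protocol and every ball $B\subset U$, with uniform probability measure $w$,
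\begin{equation}\label{local}
\iint\TV(P_u,P_{u'})\,dw(u)\,dw(u')\le C\int\Delta(u)\,dw(u).
\end{equation}
\end{thm}

Theorem \ref{t2} is proved in Appendix \ref{p2}. The constant depends neither on the radius of $B$ nor on the length of the protocol. The observer's belief about $\kk$ is a martingale, so the late part of a protocol leaks almost nothing about $\kk$. If all alternatives are still possible at that stage, (\ref{local}) prevents the late part from locating $u$ inside a small ball. This gives the next theorem.

Call a Borel set $\NN$ of pairs $(\pi,u)$ \emph{thin} if $\{u:(\pi,u)\in\NN\}$ has measure zero for each transcript $\pi$. The pairs on which an estimator is exactly right, up to finitely many symmetries, form a thin set. Write $\NN_u=\{\pi:(\pi,u)\in\NN\}$.

\begin{thm}\label{t3}
If the lists are spanning, then for every protocol and every thin set $\NN$,
\[
\Big(\min_{\kk}P_{u,\kk}\Big)(\NN_u)=0\quad\text{for almost every }u.
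\]
\end{thm}

Theorem \ref{t3} is proved in Appendix \ref{p3}. To apply it to DL we need a condition on the supports. In the orthogonal model call every column of $\X$ \emph{relevant}. In the complete model call a column relevant if its first entry is zero. Let $h$ be the minimum of $n-1$ and of the numbers
\begin{equation}\label{hall}
\Big|\bigcup_{j\in J}S_j\Big|-|J|,
\end{equation}
where $J$ ranges over the nonempty sets of relevant columns held by a single node.

\begin{thm}\label{t4}
(a) In both models and for every protocol, almost surely, if recovery is perfect then at least $h-1$ samples are exposed.

(b) Let $u$ and $\x_1,\dots,\x_p$ be independent standard Gaussian vectors in $\R^n$, with $p\ge n$. Distribute the equations $(\x_j,\langle\x_j,u\rangle)$ among nodes, the largest of which holds $m<n$ of them. Define exposure with $u$ in place of $\D$. Almost surely, a protocol whose output is $u$ exposes at least $n-m$ equations. Some protocol outputs $u$ and exposes exactly $n-m$.
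\end{thm}

Theorem \ref{t4} is proved in Appendix \ref{p4}. It holds for every $n$ and every number of nodes.

We next ask how fast leakage must grow with accuracy. Consider the setting of Algorithm \ref{a2}. Fix codes $\X^\circ\in\R^{n\times N}$, $N\ge2$, such that
\begin{itemize}
\item[(i)] every column has a zero, and any two columns are linearly independent on the intersection of their supports;
\item[(ii)] the only skew-symmetric $\Om$ with $(\Om\x_i^\circ)_{Z_i}=0$ for all $i$ is $\Om=0$.
\end{itemize}
These conditions are typical; see the end of Appendix \ref{p6}. Let $\mathcal O$ be the set of pairs $(\D,\X)$ such that $\D\in\mathrm O(n)$, $\X$ has the supports of $\X^\circ$, and $\|\D-\bm I\|_F,\|\X-\X^\circ\|_F<\varrho$.

Call a protocol \emph{regular} if it has finitely many messages, each drawn from a density $q_t(\cdot\mid\y_i,\text{earlier messages})$ whose square root is $C^1$ in $\y_i$, both pointwise and in $L^2$. Its \emph{Fisher leakage} is the trace of the Fisher information that $\Pi$ carries about the nonzero entries of $\X$ when $\D$ is known:
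\begin{equation}\label{fisher}
\mathcal J(\D,\X)=\E\sum_t\big\|(\D^\T\bm g_t)_{S_{i(t)}}\big\|^2,\qquad \bm g_t=\nabla_{\y}\log q_t ,
\end{equation}
where $i(t)$ is the speaker at step $t$.

\begin{thm}\label{t5}
For small $\varrho$ there are $c,C>0$, depending on $\X^\circ$ and $\varrho$, such that the following holds for all small $\epsilon$. If the output of a regular protocol is within Frobenius distance $\epsilon$ of $\D$ with probability at least $1/2$ on every instance in $\mathcal O$, then
\[
\sup_{\mathcal O}\mathcal J\ge c\log(1/\epsilon).
\]
With suitable parameters, Algorithm \ref{a2} has error at most $\epsilon$ and $\mathcal J\le C\log(1/\epsilon)$ on all of $\mathcal O$.
\end{thm}

Theorem \ref{t5} is proved in Appendix \ref{p5}. Finally, estimating $h$ for random supports gives the main result.

\begin{thm}[Privacy Threshold]\label{t6}
Fix $\theta,\eta\in(0,1)$. Put $\zeta=\min\{\theta,\eta\}/4$ and $p_0=\lceil(1+\eta)n/(1-\theta)\rceil$. There is $c>0$ such that the following hold for all large $n$ and all $p\le e^{cn}$.

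(a) Suppose that $m\le(1-\eta)n/(1-\theta)$ in the complete model, or that $m\le(1-\eta)n$ in the orthogonal model. Then every protocol satisfies
\[
\PP\big(\text{recovery is perfect and fewer than }\zeta n-1\text{ samples are exposed}\big)\le e^{-cn}.
\]

(b) If $m\ge p_0$, then in both models some protocol recovers perfectly and exposes no sample, with probability at least $1-e^{-cn}$.

(c) If $p\ge p_0$, then in both models some protocol recovers perfectly and exposes at most $p_0$ samples, with probability at least $1-e^{-cn}$.
\end{thm}

Theorem \ref{t6} is proved in Appendix \ref{p6}.

\section{Comparison with DMSP}

The first message of a DMSP node is $4(\A^{(0)}\Y_i)^{\circ3}\Y_i^\T$, where $\circ3$ denotes the entrywise cube. If the node holds one sample, this matrix determines the sample up to sign. One could try to repair this by adding noise, masking the gradients, or recruiting more nodes. Below the threshold, Theorem \ref{t6} shows that no such change gives both perfect recovery and privacy. For example, an $(\varepsilon,\delta)$-private protocol that recovers perfectly with probability $1/2$ must have $\delta=\Omega(n/p)$, however large $\varepsilon$ is. Publishing $p_0$ randomly chosen samples already achieves that order.

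If an approximate dictionary suffices, Theorem \ref{t5} is more encouraging. Each further digit of accuracy costs a constant amount of Fisher information, and this is optimal.

The synthetic experiments of \cite{lu} use about $11n$ samples per node with $\theta\le0.3$, which is above the threshold. In that regime the obstacle to privacy is computational, since Algorithm \ref{a1} is not efficient.

\section{Conclusion}

For complete dictionaries, perfect recovery without exposure becomes possible at the local sample size at which one node can do the work alone. Below that size, $\Theta(n)$ exposed samples are necessary and sufficient. Three questions remain open here. We have not located the orthogonal threshold within the range from $n$ to $n/(1-\theta)$. We prove certain identification of exposed samples, and not their full reconstruction. We also do not determine how the constants in Theorem \ref{t5} depend on $n$ and $N$.

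\appendices

\section{Lemmas for the Privacy Analysis}

\begin{lem}\label{geo}
Let $v_1,\dots,v_d$ be a basis of $\R^d$, let $B$ be the open unit ball, and let $|\cdot|$ denote volume. There are $\delta,C>0$ such that the following hold for all vector fields $V_k$ on $B$ with $\|V_k-v_k\|_{C^1}\le\delta$.

(a) If $g_k\in L^1(B)$ is constant on the integral curves of $V_k$ for each $k$, then there is a number $a$ with $\int_B|g_1-a|\le C\int_B(\max_kg_k-\min_kg_k)$.

(b) If each Borel set $E_k\subset B$ is a union of integral curves of $V_k$, then $|\bigcap_kE_k|\le C(\max_k|E_k|)^{1+1/(2d)}$.
\end{lem}

\begin{IEEEproof}
Let $\phi_k^t$ be the flow of $V_k$. Over bounded times it changes volume by a bounded factor. For small $\delta$ we have two facts.

(F1) There are $\gamma,t_*>0$, with $s_0=\gamma t_*\le1/2$, and a Borel partition of $\{1/2\le\|u\|<1\}$ into $2d$ pieces such that, starting from each piece, one of the flows $\phi_k^{\pm t}$ decreases $\|u\|$ at rate at least $\gamma$ for $0\le t\le t_*$. This holds because $\max_k|\langle v_k,u\rangle|\ge c\|u\|$.

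(F2) Let $s\le s_0$, $\|u\|\le1-s$ and $t_0=cs$. For $t\in[-t_0,t_0]^d$, the broken path from $u$ to $\Phi_t(u)=\phi_1^{t_1}\circ\dots\circ\phi_d^{t_d}(u)$ stays in $B$. The derivative of $t\mapsto\Phi_t(u)$ is close to $[v_1,\dots,v_d]$. So this map is injective, and its image contains a ball of radius $c's$ about $u$.

(a) Put $o=\max_kg_k-\min_kg_k$. Every flow step satisfies $|g_1(\phi_k^tu)-g_1(u)|\le o(u)+o(\phi_k^tu)$. Sum this along the path in (F2) with $s=s_0$, and integrate over $u$ and $t$. This gives
\[
\iint_{\|u\|\le1-s_0,\ \|u'-u\|\le c's_0}|g_1(u)-g_1(u')|\le C\int_Bo.
\]
Cover $(1-s_0)B$ by finitely many overlapping small balls and compare the means of $g_1$ on neighboring balls. We obtain $a$ with $\int_{(1-s_0)B}|g_1-a|\le C\int_Bo$. By (F1), one step of length $t_*$ carries each piece of the remaining shell into $(1-s_0)B$. This extends the bound to $B$.

(b) Put $H=\bigcap_kE_k$ and $b=\max_k|E_k|$, and assume $b>0$. We use the following observation. Suppose that the sets $\phi_k^{\pm t}(E)$, $0\le t\le t'$, lie in $E_k$, and that each point belongs to them for a total time at most $\lambda$. Integrating their volumes over $t$ gives
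\begin{equation}\label{sweep}
t'|E|\le C\lambda b.
\end{equation}

Fix $s\le s_0$. Apply (\ref{sweep}) to the part of $H\setminus(1-s)B$ in each piece of (F1), with $t'=t_*$ and $\lambda=s/\gamma$. This gives $|H\setminus(1-s)B|\le Csb$.

Now let $H_0=H\cap(1-s)B$, assume $|H_0|>0$, and let $\lambda>0$. Define $H_k$ as the set of $u\in H_{k-1}$ for which $\{t\in[-t_0,t_0]:\phi_k^tu\in H_{k-1}\}$ has measure at least $\lambda$. The observation applies to $E=H_{k-1}\setminus H_k$ with $t'=t_0$. So if $\lambda=ct_0|H_0|/b$ with $c$ small, then $H_d$ contains a point $u$. The set of $t$ with $\Phi_t(u)\in H_0$ has measure at least $\lambda^d$. By (F2), $\lambda^d\le C|H_0|\le Cb$, and hence $|H_0|\le Cb^{1+1/d}/s$. Take $s=s_0(b/|B|)^{1/(2d)}$.
\end{IEEEproof}

\begin{lem}\label{sim}
Fix a protocol, a distribution of the inputs, and $\ell\ge1$. There is a finite protocol, using the same inputs and seeds, whose transcript $\Gamma_\ell$ agrees with probability at least $1-1/\ell$ with a fixed finite collection of digits of $\Pi$. The collection includes the first $\ell$ digits of the first $\ell$ messages and of the closing message.
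\end{lem}

\begin{IEEEproof}
By martingale convergence, any finite set of digits of a message agrees, with probability as close to one as we wish, with a function of the speaker's input and seed and of finitely many digits of earlier messages. Apply this to the closing message with error $1/(2\ell)$. The digits it needs lie in the first $T$ messages for some $T\ge\ell$. Apply it then to messages $T,T-1,\dots,1$, with error $1/(2\ell T)$ each, always including all digits needed later. The approximating functions define the finite protocol.
\end{IEEEproof}

\begin{lem}\label{cont}
Let node $i$ have input $(\xi_i,F_i(\xi_i,u))$, where $\xi_i$ lies in a Euclidean space, $F_i$ is smooth, and $(u,\xi)$ has a density. Suppose that for some $K$ and almost every choice of values $\xi_{i,1},\dots,\xi_{i,K}$, $i\in[N]$, the lists $F_i(\xi_{i,k},\cdot)$ are spanning. Let $\mu'$ be a measure bounded above by the law of $(\Pi,u,\xi)$, under which $\xi$ has a density given $(\Pi,u)$. Then $\mu'\{(\Pi,u)\in\NN\}=0$ for every thin set $\NN$.
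\end{lem}

\begin{IEEEproof}
This lemma relies on Theorem \ref{t3} and is used only for Theorem \ref{t4}. Write the $(\pi,u)$-marginal of $\mu'$ as $\nu=\nu_u(d\pi)\,du$, and write $\mu'=\varphi(\pi,u,\xi)\,d\nu\,d\xi$. Let $q$ be the density of $(u,\xi)$. For almost every $(u,\xi)$,
\begin{equation}\label{dom}
\varphi(\cdot,u,\xi)\,\nu_u\le q(u,\xi)\,P_{u,\xi}.
\end{equation}

For $\nu$-almost every $(\pi,u)$, the set $\{\xi:\varphi>0\}$ has positive measure. It therefore fills more than a fraction $1-K^{-N}$ of some cube. By a union bound, there is a set of positive measure of arrays $(\xi_{i,k})$ such that $\varphi>0$ at all $K^N$ combinations $\xi_{\kk}=(\xi_{i,k_i})_i$.

Suppose that $\nu(\NN)>0$. By Fubini's theorem we can fix one array for which the lists are spanning, (\ref{dom}) holds at every $\xi_{\kk}$ for almost every $u$, and $\min_{\kk}\varphi(\pi,u,\xi_{\kk})>0$ on a subset of $\NN$ of positive $\nu$-measure. Then $(\min_{\kk}P_{u,\xi_{\kk}})(\NN_u)>0$ for a set of $u$ of positive measure. This contradicts Theorem \ref{t3}.
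\end{IEEEproof}

\section{Proof of Theorem \ref{t2}}\label{p2}

\begin{IEEEproof}
Choose $U$ so small that, after any ball $B\subset U$ is rescaled to the unit ball, the vector fields of each node satisfy the hypothesis of Lemma \ref{geo}. The basis is given by their values at the chosen point. It suffices to treat finite protocols. Indeed, apply Lemma \ref{sim} with $u\sim w$ and $\kk$ uniform, and let $\ell\to\infty$. The simulation errors vanish, and the distances between the laws of the digits converge to those between the laws of $\Pi$.

\noindent\textbf{1. Decouple the Nodes}

Let the protocol have $T$ steps. Let $a_{i,k}(t,u)$ be the probability that node $i$, with input $(k,F_{i,k}(u))$, produces its part of a given transcript up to step $t$ when fed the other parts. The probability of that partial transcript is the product of these factors over the nodes. This is the rectangle property.

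Let $Q$ be the law of the transcript when each node receives its \emph{own independent} parameter $u_i\sim w$ and a uniform index. All expectations below are under $Q$. Put
\[
f_{i,k}=\frac{a_{i,k}}{K^{-1}\sum_l\int a_{i,l}\,dw},\qquad \bar f_i=\frac1K\sum_kf_{i,k},\qquad \underline f_i=\min_kf_{i,k},\qquad \beta_i=\prod_{j\ne i}\bar f_j .
\]
Each $f_{i,k}$ depends on $u$ only through $F_{i,k}(u)$, and $\int\bar f_i\,dw=1$. For almost every $u$, it is a martingale that starts at $1$ and moves only when node $i$ speaks. Moreover $dP_{u,\kk}/dQ=\prod_if_{i,k_i}(T,u)$.

Fix such a $u$. The $K$ densities $\beta_if_{i,k}(T)$ are pairwise within total variation $\Delta(u)$. Hence $\E[\beta_i\underline f_i(T)]\ge1-K\Delta(u)$. Let $b_i(t)\ge0$ be the conditional expected decrease of $\underline f_i$ at step $t$. Only one node moves at each step, so
\begin{equation}\label{comp}
\E\sum_t\beta_i(t-1)\,b_i(t)\le K\Delta(u).
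\end{equation}

\noindent\textbf{2. Two Stopping Times}

Put $f^*_{j,k}(t,u)=\max_{s\le t}|f_{j,k}(s,u)-1|$. Let $\sigma(u)$ be the first $t$ at which $\min_kf^*_{j,k}(t,u)\ge1/2$ for some $j$, or $\infty$ if there is none. For $t\le\sigma(u)$ we have $\beta_i(t-1,u)\ge(2K)^{-N}$.

Let $\Lambda=\{\frac12,1,2,4,\dots\}$, and let $\kappa>0$ be a small constant. Say that an \emph{alarm} occurs at step $t$ if
\[
w\{f^*_{j,k}(t,\cdot)\ge\lambda\}>\kappa\lambda^{-1/2}\quad\text{for some }j,\ k\text{ and }\lambda\in\Lambda.
\]
Let $\tau\ge1$ be the time of the first alarm, or $T$ if there is none. It does not depend on $u$. Define
\[
e=\sum_{j,k}\E\|f_{j,k}(\tau)-1\|_{L^1(w)}<\infty.
\]
Doob's maximal inequality, applied for each $u$, gives
\begin{equation}\label{doob}
\sum_{j,k}\E\,w\{f^*_{j,k}(\tau)\ge\lambda\}\le e/\lambda.
\end{equation}

By (\ref{comp}), $1-\E\underline f_i(\min\{\tau,\sigma\})\le K(2K)^N\Delta(u)$. Since $\underline f_i\ge0$, it follows that
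\begin{equation}\label{split}
1-\E\underline f_i(\tau)\le C\Delta(u)+\E\big[\underline f_i(\sigma)\,1_{\{\sigma<\tau\}}\big].
\end{equation}

\noindent\textbf{3. The Stopped Points Are Negligible}

Put $M_j(u)=\min_kf^*_{j,k}(\tau-1,u)$. If $\sigma<\tau$, then $\underline f_i(\sigma)\le1+M_i$ and $\max_jM_j\ge1/2$. Therefore
\[
\underline f_i(\sigma)1_{\{\sigma<\tau\}}\le3\sum_jM_j1_{\{M_j\ge1/2\}}\le6\sum_j\sum_{\lambda\in\Lambda}\lambda1_{\{M_j\ge\lambda\}}.
\]
There is no alarm at step $\tau-1$. So Lemma \ref{geo}(b) gives, for every transcript,
\[
w\{M_j\ge\lambda\}\le C(\kappa\lambda^{-1/2})^{1/(2d)}\sum_kw\{f^*_{j,k}(\tau)\ge\lambda\}.
\]
Integrate (\ref{split}) over $u$, use (\ref{doob}), and sum the geometric series in $\lambda$. We get
\[
\E\int(\bar f_i-\underline f_i)(\tau)\,dw\le C\int\Delta\,dw+C\kappa^{1/(2d)}e,
\]
with $C$ independent of $\kappa$.

\noindent\textbf{4. Conclusion}

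We have $\max_kf_{i,k}-\underline f_i\le K(\bar f_i-\underline f_i)$ and $\int\bar f_i\,dw=1$. So Lemma \ref{geo}(a) gives
\[
\sum_k\|f_{i,k}-1\|_{L^1(w)}\le C\int(\bar f_i-\underline f_i)\,dw.
\]
Hence $e\le C\int\Delta\,dw+C\kappa^{1/(2d)}e$. Fix $\kappa$ so small that the last term is at most $e/2$. Then $e\le C\int\Delta\,dw$.

By (\ref{doob}) and Markov's inequality, $Q(\text{alarm})\le\sum_{\lambda\in\Lambda}e/(\kappa\sqrt\lambda)\le Ce$. If there is no alarm, then $\tau=T$. Since $(1-\prod_j\bar f_j)_+\le\sum_j(1-\bar f_j)_+$,
\begin{equation}\label{final}
\int\TV(P_u,Q)\,dw=\E\int\Big(1-\prod_j\bar f_j(T)\Big)_+dw\le Q(\text{alarm})+e .
\end{equation}
The triangle inequality now gives (\ref{local}).
\end{IEEEproof}

\section{Proof of Theorem \ref{t3}}\label{p3}

\begin{IEEEproof}
Suppose that the conclusion fails. It then fails on a subset of positive measure of some bounded neighborhood $U$ from Theorem \ref{t2}. Draw $u$ uniformly from $U$ and $\kk$ uniformly. For some $a>0$, the event
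\[
(\Pi,u)\in\NN\quad\text{and}\quad\PP(\kk\mid u,\Pi)\ge2a\ \text{ for all values of }\kk
\]
has positive probability.

Take $\Gamma_\ell$ from Lemma \ref{sim}. As $\ell\to\infty$, the following limits hold in $L^1$:
\[
\PP(\kk\mid u,\Gamma_\ell)\to\PP(\kk\mid u,\Pi),\qquad
\PP(\kk\mid u,\Pi,\Gamma_\ell)\to\PP(\kk\mid u,\Pi),\qquad
\PP(\Pi\in\NN_u\mid u,\Gamma_\ell)\to1_{\{\Pi\in\NN_u\}}.
\]
With the true digits in place of $\Gamma_\ell$, they follow from martingale convergence. Changing a conditioning variable on an event of probability $1/\ell$ changes a conditional probability by at most $3/\ell$ in $L^1$.

Write $\mathcal L$ for conditional laws. By Bayes' rule,
\[
\E\Big[\sum_{\kk}\big|\PP(\kk\mid u,\Pi,\Gamma_\ell)-\PP(\kk\mid u,\Gamma_\ell)\big|\ \Big|\ u,\Gamma_\ell\Big]
=2\sum_{\kk}\PP(\kk\mid u,\Gamma_\ell)\,\TV\big(\mathcal L(\Pi\mid u,\Gamma_\ell,\kk),\mathcal L(\Pi\mid u,\Gamma_\ell)\big).
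\]
The left side tends to zero in probability. Fix $\delta>0$. For large $\ell$ there are therefore a value $\gamma$ and a set $A\subset U$ of positive measure such that, for $u\in A$:
\begin{itemize}
\item $\PP(\Gamma_\ell=\gamma\mid u,\kk)>0$ for every $\kk$;
\item the laws $P'_{u,\kk}=\mathcal L(\Pi\mid u,\kk,\Gamma_\ell=\gamma)$ are pairwise within total variation $\delta$;
\item $P'_{u,\kk}(\NN_u)\ge1-\delta$ for every $\kk$.
\end{itemize}

The event $\{\Gamma_\ell=\gamma\}$ is an intersection of $N$ events, each involving only the input and seed of one node. So the $P'_{u,\kk}$ are the transcript laws of another protocol. In it, each node draws its seed conditionally on its own event and then follows the original rules. If that event has probability zero for its input, it draws the seed unconditionally.

Choose a ball $B\subset U$ around a density point of $A$, with $w(A)\ge1-\delta$. For the new protocol, the right side of (\ref{local}) is at most $2C\delta$. The left side is at least
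\[
\iint\big(P'_u(\NN_u)-P'_{u'}(\NN_u)\big)\,dw(u)\,dw(u')\ge1-2\delta,
\]
because $\int P'_{u'}(\NN_u)\,dw(u)=0$ when $\NN$ is thin. This is a contradiction for small $\delta$.
\end{IEEEproof}

\section{Proof of Theorem \ref{t4}}\label{p4}

\begin{IEEEproof}
(a) Fix the supports, and fix a set $R$ of samples with $|R|\le h-2$. Let $\mu'$ be the restriction of $\mu$ to the event that the supports are the fixed ones, recovery is perfect, and no sample outside $R$ is exposed. There are finitely many such events, so it suffices to show that $\mu'=0$.

For $j\notin R$ we have $\mu'\ll\mu_j$. So under $\mu'$ the nonzero entries of $\x_j$ have a density given $\Pi$, $\D$ and all other codes. Mixtures of densities are densities, so this remains true given fewer codes. By the chain rule, the nonzero entries of $(\x_j)_{j\notin R}$ have a joint density given $(\Pi,\D,\X_R)$. We now set up Lemma \ref{cont}.

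\noindent\textbf{1. Orthogonal Model}

Condition on $\X_R$ and $\Y_R$, and let $V$ be the orthogonal complement of the columns of $\X_R$. Then $u=\D$ is uniform on $\M=\{\D\in\mathrm O(n):\D\X_R=\Y_R\}$. This is a coset of $\mathrm O(V)$, and $\dim V\ge3$. Let $\xi_i$ consist of the nonzero entries of the codes of node $i$ outside $R$. Let $F_i$ list the vectors $\D\x_j$ for these codes.

Identify the skew-symmetric maps of $V$ with $\bigwedge^2V$. The vector fields $\D\mapsto\D\Om$, $\Om\in\bigwedge^2V$, span each tangent space. Let $W\subset V$ be the subspace orthogonal to the codes of node $i$. The fields with $\Om\in\bigwedge^2W$ preserve $F_i$.

\noindent\textbf{2. Complete Model}

Write $\D=\D_0(\bm I+\bm e_1u^\T)$, where $u_1=0$ and the first column of $\D_0$ is orthogonal to its other columns. Given $\D_0$, the vector $(u_2,\dots,u_n)$ is Gaussian. The samples are equivalent to
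\[
\tilde\x_j=\D_0^{-1}\y_j=\x_j+\bm e_1\langle u,\x_j\rangle .
\]
Condition on $\D_0$ and on $\tilde\x_j$ for $j\in R$. Let $V$ be the orthogonal complement of $\bm e_1$ and of the relevant columns in $R$. Then $u$ lies in a translate $\M$ of $V$, and $\dim V\ge2$.

For the samples $j\notin R$ of node $i$, put into $\xi_i$ the entries on $S_j$ of $\x_j$ if $j$ is relevant, and those of $\tilde\x_j$ if it is not. For fixed $u$ this change of variables is a shear, so it preserves the existence of densities. Let $F_i$ list the numbers $\langle u,\x_j\rangle$ for the relevant ones among these samples. Let $W\subset V$ be the subspace orthogonal to the relevant codes of node $i$. The constant fields in $W$ preserve $F_i$.

In both models, $(u,\xi)$ has a density, and the data of node $i$ are a function of $(\xi_i,F_i)$ and the fixed values. Also $[\D]$ determines $u$ up to finitely many choices, so perfect recovery defines a thin set. It remains to check that generic lists are spanning.

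\noindent\textbf{3. Generic Lists Are Spanning}

Let $\x_1,\dots,\x_r$ be the relevant codes of one node outside $R$. Let $\rho$ be the exterior product of a basis of the span of the relevant columns in $R$. Take a nonzero $\omega$ in $\bigwedge^2V$ (orthogonal model) or in $V$ (complete model). Suppose that $\omega$ is orthogonal to $\bigwedge^2W$, or to $W$, respectively. Then it lies in the ideal generated by the projections of $\x_1,\dots,\x_r$ onto $V$. Hence
\begin{equation}\label{wedge}
\omega\wedge\rho\wedge\x_1\wedge\dots\wedge\x_r=0 .
\end{equation}

On the other hand, $\omega\wedge\rho\ne0$, because $V$ is orthogonal to the factors of $\rho$. So $\omega\wedge\rho$ has a nonzero coefficient on some set $I$ of at most $|R|+2\le h$ coordinates. By (\ref{hall}) and Hall's marriage theorem, there are distinct indices $t_j\in S_j\setminus I$, $j\in[r]$. The left side of (\ref{wedge}) is nonzero when $\x_j=\bm e_{t_j}$ for all $j$. It is thus a nonzero polynomial in $\xi_i$, and (\ref{wedge}) fails for almost every $\xi_i$.

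Draw values of $\xi_i$ one after another. Until the collected directions span, each new value almost surely enlarges their span. So almost every list of $K=\dim\M$ values is spanning. Lemma \ref{cont}, applied for almost every value of the conditioning, gives $\mu'=0$.

(b) Use the same argument with $|R|\le n-m-1$, conditioning on the equations in $R$. Then $\M$ is a translate of a subspace $V$ of dimension at least $m+1$. A given nonzero $\omega\in V$ almost surely lies outside the span of the projections onto $V$ of $m$ Gaussian vectors. So generic lists are spanning, and the lower bound follows. To attain it, let the other nodes publish $n-m$ equations. The largest node then solves the system and announces $u$.
\end{IEEEproof}

\section{Proof of Theorem \ref{t5}}\label{p5}

\begin{IEEEproof}
\textbf{1. Upper Bound}

Write $\A^{(t)}\D=\exp\Om_t$ and $\sigma_t=\sigma_0(1-\gamma)^t$. Since $(\x_i)_{Z_i}=0$,
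\[
\sum_i\bm G_i=\mathcal H(\Om_t)+O(\|\Om_t\|_F^2+\sigma_t),\qquad\mathcal H(\Om)=\sum_i\mathrm{skew}\big((\Om\x_i)_{Z_i}\x_i^\T\big).
\]
The map $\mathcal H$ is self-adjoint, and $\langle\mathcal H(\Om),\Om\rangle=\sum_i\|(\Om\x_i)_{Z_i}\|^2$. By (ii) it is uniformly positive definite for $\X$ near $\X^\circ$. Choose $\alpha,\gamma>0$ with $\|\mathrm{Id}-\alpha\mathcal H\|\le1-3\gamma$. Then
\[
\|\Om_{t+1}\|_F\le(1-3\gamma)\|\Om_t\|_F+C_0(\|\Om_t\|_F^2+\sigma_t).
\]
Take $2C_0\varrho\le\gamma$ and $\sigma_0=2\gamma\varrho/C_0$. By induction, $\|\Om_t\|_F\le2\varrho(1-\gamma)^t$ for every realization of the noise. So $T=O(\log(1/\epsilon))$ iterations suffice.

For $\bm v$ supported on $S_i$ we have $\|(e^{\Om_t}\bm v)_{Z_i}\|\le\|\Om_t\|_F\|\bm v\|$. So the derivative of the mean of $\bm G_i$ with respect to the nonzero entries of $\x_i$ is $O(\|\Om_t\|_F)=O(\sigma_t)$. The noise density has finite Fisher information. Hence each message contributes $O(1)$ to (\ref{fisher}).

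\noindent\textbf{2. A Family of Instances}

For the lower bound, let $u$ range over a small ball $U$ about $0$ in the space of skew-symmetric matrices, which has dimension $d=n(n-1)/2$. Put $\D=e^u$. Let $\x_i(u)$ be the vector supported on $S_i$ with $(\D\x_i)_{S_i}=\x_i^\circ$. These instances lie in $\mathcal O$. The sample of node $i$ varies only through $F_i(u)=(\D\x_i(u))_{Z_i}\in\R^{Z_i}$, and $dF_i(0)\Om=(\Om\x_i^\circ)_{Z_i}$. We call the level sets of $F_i$ its fibers.

For $i\ne j$, the map $(dF_i,dF_j)$ is onto at $0$. Indeed, a linear relation among its components reads $\bm z\wedge\x_i^\circ+\bm z'\wedge\x_j^\circ=0$, with $\bm z$ supported on $Z_i$ and $\bm z'$ on $Z_j$. It forces $\bm z,\bm z'\in\mathrm{span}(\x_i^\circ,\x_j^\circ)$. Both vanish on $S_i\cap S_j$, so both are zero by (i).

Shrink $U$ so that this surjectivity holds uniformly on it. For $v\in\frac12U$, choose invertible matrices $L_i$ such that $\bm P_i=L_i\,dF_i(v)$ has orthonormal rows. Then $\|\bm P_j\bm P_i^\T\|\le1-c$ for $i\ne j$. For $r\le r_0$, with $r_0$ small, let $w$ be the uniform probability measure on the window
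\[
\mathcal W=\{u:\|u-v\|<2r,\ \|L_i(F_i(u)-F_i(v))\|<r\text{ for all }i\}.
\]
Let $w_i$ be the law of $F_i$ under $w$. The window has three properties.

(W1) The density of $w_i$ is comparable to the uniform density on the ellipsoid $\{a:\|L_i(a-F_i(v))\|<r\}$. Indeed, the fiber over $a$ passes within $O(r^2)$ of $v+\bm P_i^\T L_i(a-F_i(v))$. At that point all other constraints of $\mathcal W$ hold with slack $cr$. So the fiber meets $\mathcal W$ in at least a disc of radius $c'r$, and the coarea formula applies.

(W2) For $j\ne i$, the conditional law of $F_j$ given $F_i$ is at most $Cw_j$. This follows from (W1) and the surjectivity of $(dF_i,dF_j)$.

(W3) There is $c_1>0$ such that, for every vector $\bm g$ and every fiber of $F_i$,
\begin{equation}\label{good}
\|(\D^\T\bm g)_{S_i}\|\ge c_1r\|\bm g\|
\end{equation}
holds with conditional probability at least $3/4$ on that fiber.

To prove (W3), take $\|\bm g\|=1$. We may assume that $\bm z=(\D^\T\bm g)_{Z_i}$ has norm at least $1/2$ at some point of the fiber in $\mathcal W$, since otherwise (\ref{good}) holds throughout. At that point choose a unit vector $\bm e$ supported on $S_i$ and orthogonal to $\x_i$. Put $\Om=\bm z\bm e^\T-\bm e\bm z^\T$. Then $\Om\x_i=0$, so the curve $\D e^{s\Om}$ stays in the fiber. The function $\psi=\langle\D\bm e,\bm g\rangle$ has derivative $\|\bm z\|^2\ge1/4$ along this curve at $s=0$, and it has bounded second derivatives. So $|\psi|<c_1r$ has conditional probability $O(c_1)$. Since $|\psi|\le\|(\D^\T\bm g)_{S_i}\|$, (W3) follows.

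\noindent\textbf{3. Each Scale Has a Cost}

Let $P_u$ be the law of the transcript on instance $u$. Let $Q$ be its law when the nodes receive independent inputs from $w_1,\dots,w_N$. Let $f_i(t,\cdot)$ be the density, with respect to $w_i$, of the input of node $i$ given the first $t$ messages under $Q$. As in Appendix \ref{p2}, $dP_u/dQ=\prod_if_i(t,F_i(u))$ up to step $t$. Let $\tau$ be the first step at which $\|f_j-1\|_{L^1(w_j)}>\kappa$ for some $j$, or the last step if there is none. Put
\[
e=\sum_j\E_Q\|f_j(\tau)-1\|_{L^1(w_j)},\qquad\mathcal I=\E_Q\sum_{t\le\tau}\|\bm g_t\|^2 ,
\]
where $\bm g_t$ is evaluated at the speaker's input.

Suppose that $r\ge C_1\epsilon$. Under $w\otimes Q$, the output is within $\epsilon$ of $e^u$ with probability $O((\epsilon/r)^d)$, which is at most $1/4$ for large $C_1$. So $\int\TV(P_u,Q)\,dw\ge1/4$. The argument of (\ref{final}) bounds this integral by $e/\kappa+e$. Hence $e\ge c\kappa$.

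By the Cauchy-Schwarz inequality, (W1), and the Poincar\'e inequality on the ellipsoid,
\[
\|f_j-1\|^2_{L^1(w_j)}\le8\,\mathrm{Var}_{w_j}\big(\sqrt{f_j}\big)\le Cr^2\int\big\|\nabla\sqrt{f_j}\big\|^2dw_j .
\]
At step $\tau$ the last integral has expectation at most $\mathcal I/4$, by the chain rule for Fisher information. Thus $r^2\mathcal I\ge c\kappa^2$.

Now fix a step $t\le\tau$, the earlier messages, the input of the speaker $i$, and its message. These determine $\bm g_t$, and they restrict $u$ to a fiber of $F_i$. By (W2), the part of the fiber where $f_j(t-1)<1/2$ for some $j\ne i$ has conditional probability at most $CN\kappa$. Fix $\kappa$ so that this is at most $1/4$. By (W3), on at least half of the fiber both $\prod_{j\ne i}f_j(t-1)\ge2^{-N}$ and (\ref{good}) hold. Integrating over the fiber first, we obtain
\begin{equation}\label{scale}
\int\E_{P_u}\sum_tr^2\|\bm g_t\|^2\,1\big\{c_1r\|\bm g_t\|\le\|(\D^\T\bm g_t)_{S_{i(t)}}\|\big\}\,dw(u)\ge2^{-N-1}r^2\mathcal I\ge c .
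\end{equation}

\noindent\textbf{4. Sum over the Scales}

For each $r$, disjoint windows cover a fixed fraction of $U$. So (\ref{scale}) remains true with $dw$ replaced by Lebesgue measure on $U$. Sum it over the powers of two $r\in[C_1\epsilon,r_0]$. For each message the sum over $r$ is geometric and is at most $2c_1^{-2}\|(\D^\T\bm g_t)_{S_{i(t)}}\|^2$. By (\ref{fisher}), $\int_U\mathcal J\,du\ge c\log(1/\epsilon)$ for small $\epsilon$.
\end{IEEEproof}

\section{Proof of Theorem \ref{t6}}\label{p6}

\begin{IEEEproof}
An $n\times O(n)$ Bernoulli-Gaussian matrix has a zero submatrix of size $\lceil\zeta n\rceil\times\lceil\zeta n\rceil$ with probability at most $2^{O(n)}(1-\theta)^{\zeta^2n^2}$. Call such a submatrix a large zero block.

(a) By Hoeffding's inequality and a union bound, the following hold with probability at least $1-e^{-cn}$ if $c$ is small. Every support has size at least $\theta n/2$. Every node has at most $(1-\eta/2)n$ relevant columns. No $\X_i$ has a large zero block.

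Consider a set $J$ in (\ref{hall}). If $|J|\le\zeta n$, then (\ref{hall}) is at least $\theta n/2-\zeta n\ge\zeta n$. Otherwise the supports in $J$ miss fewer than $\zeta n$ rows, and (\ref{hall}) is at least $\eta n/2-\zeta n\ge\zeta n$. So $h\ge\zeta n$, and Theorem \ref{t4}(a) applies.

(b) Let the largest node run Algorithm \ref{a1} on $p_0$ of its samples, and let $\X$ now denote their codes. For a set $I$ of rows, let $z(I)$ count the columns that vanish on $I$. With probability at least $1-e^{-cn}$ there is no large zero block, and
\[
z(\{k\})\ge(1-\theta)p_0-\zeta n,\qquad z(\{k,l\})\le(1-\theta)^2p_0+\zeta n\qquad\text{for all }k\ne l.
\]

Almost surely, for every $\bm a\neq0$, with support $I$, the vector $\bm a^\T\X$ has at most $z(I)+|I|-1$ zeros. Indeed, suppose that $\bm a$ annihilates $|I|$ columns whose supports meet $I$. Solve each of these equations for one entry of its column. Then $|I|$ entries of $\X$ are smooth functions of the other entries and of the $|I|-1$ ratios in $\bm a$. This confines $\X$ to a null set.

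If $2\le|I|\le\zeta n$, the number of zeros is at most $(1-\theta)^2p_0+2\zeta n$. If $|I|>\zeta n$, it is at most $(1+\zeta)n$. Both bounds are smaller than $(1-\theta)p_0-\zeta n$. So the $n$ lines with the most zeros in $\bm a^\T\X$ are the coordinate axes, and the algorithm announces $[\D]$. On this event the transcript is a function of $\D$, which is independent of $\X$. Hence almost surely no sample is exposed.

(c) Publish $p_0$ fixed samples and apply Algorithm \ref{a1} to them. The transcript does not depend on any other sample.

Finally, conditions (i) and (ii) of Theorem \ref{t5} hold with probability at least $1-e^{-cn}$ when $p_0\le N\le e^{cn}$. With that probability each column has a zero and any two supports share at least two rows, which almost surely gives (i). For (ii), the $k$th row of $\Om$ annihilates every column that vanishes in row $k$. By the zero counts in (b), that row is a multiple of $\bm e_k^\T$. It is then zero, because $\Om$ is skew-symmetric.
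\end{IEEEproof}

\end{document}
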